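\documentclass[10pt,journal]{IEEEtran}
\usepackage{mathtools,amssymb,bm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}

\title{\LARGE \bf Existence and Uniqueness of Equilibria among Fair Aggregators: A Sharp Fairness Threshold for Regular Users and Smooth Convex Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Motoki and Zhang introduced a game in which aggregators buy energy at a price that rises with total demand and divide it, by $\alpha$-fairness, among users with concave utilities. They stated that a pure Nash equilibrium always exists and conjectured that it is unique. We show that both statements fail, even for quadratic utilities and linear prices, and we prove sharp replacements.

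Call a user regular if the $\alpha$-fair transform of its price-taking surplus is concave in the price. Suppose that every aggregator has $\alpha\in\{0,\infty\}$, or has $\alpha\ge1$ and regular users, and that an aggregator with nothing to gain buys nothing. If the price is strictly increasing and convex in the logarithm of demand, the game is quasiconcave and has an equilibrium. If the price is also convex and differentiable, the equilibrium is unique under one explicit inequality on the fairness parameters. This inequality is best possible, and regularity is necessary for existence to be guaranteed under all affine prices. In particular, for quadratic utilities, linear prices and $M\ge2$ aggregators with a common $\alpha$, exactly one equilibrium is guaranteed if and only if $\alpha=0$ or $1\le\alpha\le(M+1)/(\sqrt M-1)^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Small consumers usually reach a wholesale electricity market through an aggregator. The aggregator decides how much energy to buy and how to share it, and it may be large enough to move the price. If it cares about the distribution of surplus among its members, the two decisions cannot be separated: an extra unit given to one member raises the bill of all the others. This paper studies two questions about such markets: 1) when does competition among fair aggregators have an equilibrium, and 2) how much fairness is compatible with that equilibrium being unique?

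We use the model of Li, Motoki and Zhang~\cite{LMZ}, in which each aggregator maximizes an $\alpha$-fair objective~\cite{MW} of its users' surpluses. Their main theorem states that for concave utilities and any continuous increasing price, the payoffs are quasiconcave and a pure Nash equilibrium exists. Their Conjecture~1 states that it is unique. The proof of the theorem identifies the derivative of a payoff with the multiplier of the quantity constraint. This omits the effect of the purchase on the price, and the theorem is false as stated. Section~\ref{sec:ex-none} gives a five-user counterexample.

The closest valid results concern special objectives. For a single aggregator with quadratic utilities and a smooth convex price, the same authors gave convex formulations for $\alpha\in\{0,1,\infty\}$~\cite[Thm.~3]{LMZ0}. When all aggregators have $\alpha=0$, the game is a Cournot game among buyers, for which existence and uniqueness are well understood~\cite{SY,Nov,Ewe,vMQ}. General uniqueness criteria for aggregative games~\cite{CH} are conditions on the payoffs, which here are only given implicitly by optimization problems. Recent work on fair virtual power plants~\cite{Chen} treats the pricing problem of one aggregator. We know of no earlier resolution of the conjecture.

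\subsection{Summary of Results and Contributions}
The results below are for concave utilities, which need not be smooth or monotone, and strictly increasing prices. An aggregator that cannot improve on buying nothing is assumed to buy nothing.

First, we identify the condition on users that the existence theorem needs. Let $S(q)$ be the largest surplus a user can obtain at a fixed price $q$. We call the user $\alpha$-regular if $S^{1-\alpha}/(1-\alpha)$ is concave ($\log S$ when $\alpha=1$). Suppose that each aggregator has $\alpha\in\{0,\infty\}$, or has $\alpha\ge1$ and $\alpha$-regular users. Then the game is quasiconcave and has an equilibrium for every price that is convex in the logarithm of demand. Conversely, copies of \emph{any} irregular user can be combined with quadratic users and an affine price to form a market with no equilibrium. For $0<\alpha<1$ no user is regular on the whole price line.

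Next, we settle uniqueness. Define $\sigma(0)=0$, $\sigma(\infty)=1$ and
\begin{equation}\label{eq:sigma}
\sigma(\alpha)=\left(\frac{\sqrt{2\alpha-1}-1}{\sqrt{2\alpha-1}+1}\right)^{2},\qquad 1\le\alpha<\infty .
\end{equation}
Under the same condition on the aggregators, and for a convex differentiable price, the equilibrium is unique whenever $\sum_j\sigma(\alpha_j)\le1$. Since $\sigma(0)=\sigma(1)=0$, this covers any number of social welfare and proportionally fair aggregators. Whenever the sum exceeds $1$, some market with quadratic utilities and a linear price has two equilibria. The reason is that an aggregator with $\alpha>1$ may buy \emph{more} when the price rises, to protect a member with a thin margin. The number $\sigma(\alpha)$ is the largest possible size of this effect.

Several tools are borrowed. Viewing a player's action as a function of the market total is classical~\cite{SY,Nov,CH}, as is relating multiplicity to the sign of a Jacobian~\cite{KM}. Harks~\cite{Harks} recently used the latter idea to characterize uniqueness in splittable congestion games. Power concavity of demand was used in oligopoly theory in~\cite{CN,AR}. We interpolate by geometric means as in geometric programming~\cite{GP}, and our nonexistence proof uses monotone comparative statics~\cite{MS}. The new elements are the regularity criterion, the bound $\sigma$, and the constructions that match them.

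Section~\ref{sec:model} sets up the game. Section~\ref{sec:game} states and proves the results. Section~\ref{sec:examples} works through explicit markets, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Limitations}
Our conditions are sharp as guarantees over classes of markets. A particular market can violate them and still have a unique equilibrium. The necessity of regularity is proved with an affine price whose intercept is negative, or equivalently with a linear price after a common linear term is added to all utilities. We do not claim that regularity is necessary for each fixed price function, or that our hypotheses on the price are the weakest possible. As in~\cite{LMZ}, the membership of the aggregators is fixed and there are no network constraints.

\section{Problem Formulation and Preliminaries}\label{sec:model}
There are $M$ aggregators. Aggregator $j$ buys $y_j\ge0$, the total is $Y=\sum_jy_j$, and $z_j=Y-y_j$ is bought by its rivals. The unit price is $p(Y)$, where $p:[0,\infty)\to\R$ is continuous and strictly increasing.

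A \emph{utility} is a continuous concave function $U:[0,\infty)\to\R$ with $U(0)=0$. We write $D^+U$ and $D^-U$ for its right and left derivatives, and $\partial U(x)=[D^+U(x),D^-U(x)]$ for $x>0$. A utility is \emph{quadratic} if $U(x)=bx-ax^2$ with $a,b>0$. A price is \emph{linear} if $p(Y)=cY$ with $c>0$. We drop the index $j$ when only one aggregator is involved.

\subsection{Allocation Problems within an Aggregation}
Consider an aggregator with utilities $U_1,\dots,U_N$ and fairness parameter $\alpha\in[0,\infty]$. At price $q$, an allocation $\x\ge0$ with total $|\x|=\sum_ix_i$ gives user $i$ the surplus $s_i=U_i(x_i)-qx_i$. We call $\x$ \emph{admissible at $q$} if $\s\ge0$. Its welfare is then
\[
W(\x,q)=\Phi(\s)=
\begin{cases}\sum_i\phi(s_i),&\alpha<\infty,\\ \min_is_i,&\alpha=\infty,\end{cases}
\]
where $\phi(s)=\phi_\alpha(s)=s^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$ and $\phi_1(s)=\log s$. The values $\phi(0)$ and $\phi(\infty)$ are defined by limits. Thus $\Phi:\R_+^N\to[-\infty,\infty)$ is continuous, concave and nondecreasing.

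The payoff from buying $y$ against $z$ is
\begin{subequations}\label{eq:J}
\begin{align}
J(y,z)=\max_{\x}\;&W(\x,p(y+z))\\
\text{s.t. }&|\x|=y,\\
&\x\text{ admissible at }p(y+z).
\end{align}
\end{subequations}
The purchase $y$ is \emph{feasible} if the constraints can be met, and otherwise we set $J=-\infty$. Buying nothing is feasible and pays $W_0=\Phi(\mathbf 0)$. Note that an admissible allocation with welfare above $W_0$ stays admissible, and has strictly larger welfare, when the price falls.

\subsection{Game Between Aggregators}
The Nash inequalities for a profile $(y_1,\dots,y_M)$ are
\begin{equation}\label{eq:nash}
J_j(y_j,z_j)\ge J_j(y,z_j)\quad\text{for all }y\ge0\text{ and all }j.
\end{equation}
They have degenerate solutions. For example, if $\alpha\ge1$ and one user is priced out, all feasible purchases pay $W_0$. We therefore fix a tie-breaking rule.

An aggregator is \emph{active} against $z$ if $J(y,z)>W_0$ for some $y$. Let $\BR(z)$ be the set of maximizers of $J(\cdot,z)$ if it is active, and let $\BR(z)=\{0\}$ otherwise. An \emph{equilibrium} is a profile with $y_j\in\BR_j(z_j)$ for all $j$. Every equilibrium is feasible and satisfies~\eqref{eq:nash}. None of our counterexamples depends on this rule.

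Put $\bar b=\max_iD^+U_i(0)$ if $\alpha<1$, and $\bar b=\min_iD^+U_i(0)$ if $\alpha\ge1$. A positive surplus for user $i$ requires $q<D^+U_i(0)$. Conversely, this inequality makes the surplus positive for all small $x_i>0$. Hence
\begin{equation}\label{eq:active}
\begin{gathered}
W(\x,q)>W_0\ \Longrightarrow\ q<\bar b,\\
\text{active against }z\iff p(z)<\bar b .
\end{gathered}
\end{equation}

\subsection{Limiting Case: A Price-Taking User}
A user who can buy any amount at a fixed price $q$ obtains
\[
S(q)=\sup_{x\ge0}\{U(x)-qx\}\in[0,\infty].
\]
This is a nonincreasing function of $q$.
\begin{definition}
Let $0<\alpha<\infty$. A utility $U$ is \emph{$\alpha$-regular} on an interval $I$ if $\psi=\phi_\alpha\circ S$ is concave on $I$, in the sense that $\{(q,v)\in I\times\R:v\le\psi(q)\}$ is convex.
\end{definition}

For $\alpha\ge1$, $\phi_\alpha(s)$ is an increasing concave function of $\log s$. So a user with log-concave $S$ is $\alpha$-regular for every $\alpha\ge1$. This includes quadratic utilities, on all of $\R$, since they have $S(q)=(b-q)_+^2/(4a)$. For $U(x)=x^\gamma$ with $0<\gamma<1$, $S(q)$ is a multiple of $q^{-\gamma/(1-\gamma)}$, so $U$ is $\alpha$-regular on $(0,\infty)$ exactly when $\alpha\gamma\ge1$.

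For $0<\alpha<1$, \emph{no} utility is $\alpha$-regular on $\R$. Indeed $\psi\ge0$, so concavity on $\R$ would make $\psi$ constant. But $S(q)$ is finite for large $q$ and tends to $\infty$ as $q\to-\infty$.

\section{Nash Equilibria of the Aggregator Game}\label{sec:game}
The payoffs can equal $-\infty$, so we apply Kakutani's theorem directly in place of the usual existence theorem for continuous quasiconcave games.
\begin{proposition}[Kakutani~\cite{Kak}]\label{prop:kak}
A correspondence from a nonempty compact convex subset of $\R^M$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.
\end{proposition}

Our positive results use the following hypotheses.
\begin{assumption}[Users and System Price]\label{ass}
\begin{enumerate}
\item[a)] For each $j$, either $\alpha_j\in\{0,\infty\}$, or $1\le\alpha_j<\infty$ and all users of aggregator $j$ are $\alpha_j$-regular on $(p(0),\infty)$.
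\item[b)] The function $t\mapsto p(e^t)$ is convex.
\end{enumerate}
\end{assumption}
Part b) holds for every convex price, and also for $p(Y)=cY^\gamma$ with any $c,\gamma>0$. It implies that $p(Y)\to\infty$ as $Y\to\infty$.

The main result is the following.
\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[a)] Each $J_j(\cdot,z)$ is quasiconcave for every $z\ge0$, and the game has an equilibrium.
\item[b)] The equilibrium is unique if, in addition, $p$ is convex and differentiable and
\begin{equation}\label{eq:budget}
\sum_{j=1}^M\sigma(\alpha_j)\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

The next theorem shows that regularity and~\eqref{eq:budget} are sharp.
\begin{theorem}\label{thm:sharp}
Let $M\ge2$ and $\alpha_1,\dots,\alpha_M\in[0,\infty]$.
\begin{enumerate}
\item[a)] Let $0<\alpha_1<\infty$, and let $U$ be any utility that is not $\alpha_1$-regular on $\R$. There is a market with price $p_0+cY$, where $p_0<0<c$, in which $J_1(\cdot,z)$ is not quasiconcave for some $z\ge0$ and no feasible profile satisfies~\eqref{eq:nash}. Aggregator~1 serves copies of $U$ and copies of one quadratic user, and every other aggregator serves one quadratic user.
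\item[b)] Suppose that no $\alpha_j$ lies in $(0,1)$ and that~\eqref{eq:budget} fails. There is a market with $p(Y)=Y$ and at most two users per aggregator, all quadratic, that has two distinct equilibria in which every user has positive surplus.
\end{enumerate}
\end{theorem}

Replacing $p$ by $p-p_0$ and every $U_i(x)$ by $U_i(x)-p_0x$ changes no surplus. If $p_0<0$, it keeps quadratic utilities quadratic. Since these utilities are regular on $\R$ for $\alpha\ge1$ and not for $0<\alpha<1$, the two theorems give a complete answer for the class of markets simulated in~\cite{LMZ}.
\begin{corollary}\label{cor}
Fix $M\ge2$ and $\alpha_1,\dots,\alpha_M$, and consider all markets with quadratic utilities and a linear price. All of them have an equilibrium if and only if no $\alpha_j$ lies in $(0,1)$. All of them have exactly one equilibrium if and only if, in addition,~\eqref{eq:budget} holds.
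\end{corollary}

Solving~\eqref{eq:sigma} for $\alpha$ gives, with $\sigma=\sigma(\alpha)$,
\begin{equation}\label{eq:identity}
\alpha=\frac{1+\sigma}{(1-\sqrt\sigma)^2},
\quad\text{that is,}\quad
\sqrt\sigma+\sqrt{\frac{1+\sigma}{\alpha}}=1 .
\end{equation}
For a common $\alpha\ge1$ and $M\ge2$, condition~\eqref{eq:budget} therefore reads $\alpha\le(M+1)/(\sqrt M-1)^2$.

\subsection{Proof of Theorem~\ref{thm:main}a)}
Let $\bar s(x,q)=\max_{0\le\xi\le x}\{U(\xi)-q\xi\}$ be the surplus of a user who may take any amount up to $x>0$. Then
\begin{equation}\label{eq:dual}
\bar s(x,q)=\min_{m\ge0}\{S(q+m)+mx\}.
\end{equation}
The inequality ``$\le$'' holds because $U(\xi)-q\xi\le S(q+m)+m\xi$. Equality holds at $m=(D^+U(x)-q)_+$. For $s>0$, substitute $m=ts/x$ and use $S\ge0$. We find that $\bar s(x,q)\ge s$ if and only if
\begin{equation}\label{eq:test}
S(q+ts/x)\ge(1-t)s\quad\text{for all }t\in[0,1).
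\end{equation}

\begin{lemma}\label{lem:concave}
Let $1\le\alpha<\infty$ and let $U$ be $\alpha$-regular on $I=(p(0),\infty)$. For $k=0,1$, let $x_k,s_k>0$ and $q_k\in I$ satisfy $\bar s(x_k,q_k)\ge s_k$. For $\theta\in(0,1)$, define $x,q,s$ by
\begin{gather*}
x=x_0^{1-\theta}x_1^\theta,\qquad q=(1-\theta)q_0+\theta q_1,\\
\phi(s)=(1-\theta)\phi(s_0)+\theta\phi(s_1).
\end{gather*}
Then $\bar s(x,q)\ge s$. If $s_0=s_1$, this holds for every utility.
\end{lemma}
\begin{IEEEproof}
The number $s$ is a power mean of order $1-\alpha\le0$, so $s\le s_0^{1-\theta}s_1^\theta$. By the arithmetic-geometric mean inequality,
\[
s/x\le(1-\theta)s_0/x_0+\theta s_1/x_1 .
\]
Fix $t\in[0,1)$ and put $u_k=q_k+ts_k/x_k\in I$. Then $q+ts/x\le(1-\theta)u_0+\theta u_1$, and $S(u_k)\ge(1-t)s_k$ by~\eqref{eq:test}. If $s_0=s_1$, monotonicity of $S$ already gives~\eqref{eq:test} for $(x,q,s)$. In general, $\psi$ is concave and nonincreasing, so
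\[
\psi(q+ts/x)\ge(1-\theta)\phi((1-t)s_0)+\theta\phi((1-t)s_1).
\]
The right side equals $\phi((1-t)s)$, because $\phi((1-t)\,\cdot)$ is an affine function of $\phi$. This again gives~\eqref{eq:test}.
\end{IEEEproof}

\subsubsection{Quasiconcavity}
Fix $z$, purchases $0\le y_0<y<y_1$, and a real number $v\le\min_kJ(y_k,z)$. Let $q_0<q<q_1$ be the three prices and let $\x^0,\x^1$ be optimal allocations of $y_0,y_1$. We must show that $J(y,z)\ge v$.

The allocations that are admissible at $q$ with welfare at least $v$ form a convex set. This set contains $\x^1$, whose total exceeds $y$. It therefore suffices to find a member whose total is \emph{at most} $y$. If $v\le W_0$, the zero allocation is one. Assume $v>W_0$.

Suppose $\alpha\ge1$. Then all $x_i^k$ and all surpluses $s_i^k$ are positive. Choose $\theta$ with $y=y_0^{1-\theta}y_1^\theta$, and put $\bar x_i=(x_i^0)^{1-\theta}(x_i^1)^\theta$. H\"older's inequality gives
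\[
\textstyle\sum_i\bar x_i\le y,\qquad y+z\le(y_0+z)^{1-\theta}(y_1+z)^\theta .
\]
By Assumption~\ref{ass}b), $q\le(1-\theta)q_0+\theta q_1$. For $\alpha<\infty$, Lemma~\ref{lem:concave} yields $x_i\le\bar x_i$ whose surplus $s_i$ at $q$ is positive and satisfies $\phi(s_i)\ge(1-\theta)\phi(s_i^0)+\theta\phi(s_i^1)$. For $\alpha=\infty$, the last sentence of the lemma, with $s_0=s_1=v$, yields $x_i\le\bar x_i$ with $s_i\ge v$. In both cases $\x$ is the required member.

Suppose $\alpha=0$. The payment $y\mapsto yp(y+z)$ is convex, because its right derivative $p(Y)+(y/Y)\,YD^+p(Y)$, with $Y=y+z$, is nondecreasing by Assumption~\ref{ass}b). So the convex combination of $\x^0$ and $\x^1$ with total $y$ has total surplus at least $v$ at $q$. Setting to zero the components with negative surplus gives the required member.

\subsubsection{Existence}
If $y>0$ is feasible, some user receives at least $y/N$ and has nonnegative surplus. Hence
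\[
p(y)\le\max_i\frac{U_i(y/N)}{y/N}.
\]
The left side tends to $\infty$ and the right side is nonincreasing. So all feasible purchases, of all aggregators and against all $z$, lie in one interval $[0,\bar y]$. Against a given $z$, the allocations that are admissible at the price they induce form a nonempty compact set, on which welfare is continuous. Thus $\BR(z)$ is nonempty. It is convex by quasiconcavity.

To see that the graph is closed, let $z_n\to z$ and $y_n\to y$ with $y_n\in\BR(z_n)$. Suppose the aggregator is not active against $z$. By~\eqref{eq:active}, either $y_n=0$ or $p(y_n+z_n)<\bar b\le p(z)$. Hence $y_n\le(z-z_n)_+$ and $y=0$.

Suppose it is active against $z$. Along a subsequence, optimal allocations $\x^n$ converge to an allocation $\x$ of $y$ that is admissible at $p(y+z)$. Let $\bxi$ be any allocation admissible at $p(|\bxi|+z)$. Against $z_n$, set to zero the components of $\bxi$ with negative surplus. This does not raise the price, so the result is admissible, and
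\[
J(y_n,z_n)\ge\Phi\Big(\big((U_i(\xi_i)-p(|\bxi|+z_n)\xi_i)_+\big)_i\Big).
\]
In the limit, $W(\x,p(y+z))\ge W(\bxi,p(|\bxi|+z))$. Thus $y\in\BR(z)$. Proposition~\ref{prop:kak} on $[0,\bar y]^M$ now gives an equilibrium. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}b)}
The key step bounds how fast a best response can grow with the market total.
\begin{lemma}\label{lem:slope}
Suppose Assumption~\ref{ass} holds and $p$ is convex and differentiable. Let $y\in\BR(z)$ and $\hat y\in\BR(\hat z)$, with totals $Y=y+z$ and $\hat Y=\hat y+\hat z$. If $\hat Y\ge Y$ and $\hat y>y$, then
\[
\hat y-y<\sigma(\alpha)\,(\hat Y-Y).
\]
\end{lemma}
When $\sigma(\alpha)=0$, this says that $\hat Y\ge Y$ and $\hat y>y$ cannot both hold.

Given the lemma, suppose there are two distinct equilibria, labeled so that $\hat Y\ge Y$. The set $\mathcal J=\{j:\hat y_j>y_j\}$ is nonempty, and
\[
\hat Y-Y\le\sum_{j\in\mathcal J}(\hat y_j-y_j)<\sum_{j\in\mathcal J}\sigma(\alpha_j)(\hat Y-Y).
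\]
This contradicts~\eqref{eq:budget} and proves the theorem.

We prove the lemma in the next two subsections. Let $\x,\hat\x$ be optimal allocations, and put $q=p(Y)$, $c=p'(Y)$, $\hat q=p(\hat Y)$, $\hat c=p'(\hat Y)$ and $\Delta=\hat q-q$. Since $p$ is convex and strictly increasing and $\hat Y>0$,
\begin{equation}\label{eq:price}
0\le c\le\hat c,\qquad\hat c>0,\qquad0\le\Delta\le\hat c\,(\hat Y-Y).
\end{equation}
Since $\hat y>0$, the aggregator is active against $\hat z$. By~\eqref{eq:active}, $p(z)\le\hat q<\bar b$, so it is active against $z$ too. For $\alpha\ge1$, all consumptions and surpluses in both allocations are therefore positive, and $c>0$.

\subsection{Proof of Lemma~\ref{lem:slope} when $1\le\alpha<\infty$}
\subsubsection{Optimality conditions}
The allocation $\x$ is a local maximizer of $\sum_i\phi(U_i(x_i)-p(z+|\x|)x_i)$. Define the positive numbers
\[
\mu_i=x_is_i^{-\alpha},\qquad\lambda=c\sum_i\mu_i,\qquad m_i=\lambda s_i^\alpha .
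\]
The one-sided partial derivatives in $x_i$ are $s_i^{-\alpha}(D^\pm U_i(x_i)-q)-\lambda$, and $x_i/m_i=\mu_i/\lambda$. Hence
\begin{equation}\label{eq:foc}
q+m_i\in\partial U_i(x_i),\qquad\sum_i\frac{x_i}{m_i}=\frac1c .
\end{equation}
The same holds with hats. The next two steps concern one user, and we drop the index $i$ in them.

\subsubsection{A tangent inequality}
By Lemma~\ref{lem:concave}, and because $\bar s$ is nondecreasing in its first argument, $F=\phi\circ\bar s$ is concave on the convex set $\{(\xi,u):\xi>0,\ u>p(0),\ \bar s(\xi,u)>0\}$. For $(\xi,u)$ near $(x,q)$,~\eqref{eq:dual} gives
\[
F(\xi,u)\le\phi\big(S(q+m)+(q+m-u)\xi\big).
\]
Since $q+m\in\partial U(x)$, both sides equal $\phi(s)$ at $(x,q)$. The right side is smooth there, with gradient $(ms^{-\alpha},-xs^{-\alpha})=(\lambda,-\mu)$. This vector is therefore a supergradient of $F$, and
\begin{equation}\label{eq:tangent}
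\phi(U(\xi)-u\xi)\le\phi(s)+\lambda(\xi-x)-\mu(u-q)
\end{equation}
whenever $u>p(0)$ and $U(\xi)-u\xi>0$. Apply this at each of the two best responses, evaluated at the other, and add:
\begin{equation}\label{eq:mono}
(\hat\lambda-\lambda)(\hat x-x)\le\Delta\,(\hat\mu-\mu).
\end{equation}

\subsubsection{A sharper inequality}
We claim that if $\hat x>x$ and $\hat\lambda>\lambda$, then
\begin{equation}\label{eq:key}
(\hat\lambda-\lambda)(\hat x-x)<\sigma\Delta\,(\hat\mu-\mu).
\end{equation}
Put $\bar m=\hat m+\Delta$. Concavity of $U$ gives $\hat q+\hat m\le q+m$, that is, $\bar m\le m$. Define
\[
A=\log\frac{\bar m}{\hat m},\qquad B=\log\frac{\hat x}{x},\qquad\Omega=\alpha\log\frac{s}{\hat s}.
\]
Then $B>0$. From $\hat m\hat s^{-\alpha}=\hat\lambda>\lambda\ge\bar ms^{-\alpha}$ we get $\Omega>A\ge0$.

The supergradient inequality for $U$ at $\hat x$, evaluated at $0$ and at $x$, gives
\[
\hat s\ge\hat m\hat x,\qquad s-\hat s\le\bar mx-\hat m\hat x .
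\]
Since $s>\hat s$, these imply $s/\hat s\le\bar mx/(\hat m\hat x)$, or
\begin{equation}\label{eq:ABO}
A\ge B+\Omega/\alpha .
\end{equation}
In particular $A>B>0$, so $\Delta>0$. Also $\hat\mu/\mu=e^{\Omega+B}>1$. Apply the identity $u-w=2\sqrt{uw}\sinh(\frac12\log\frac uw)$ to the four factors in the middle expression below. The square roots cancel, and
\begin{align*}
\frac{(\hat\lambda-\lambda)(\hat x-x)}{\Delta(\hat\mu-\mu)}
&\le\frac{(\hat m\hat s^{-\alpha}-\bar ms^{-\alpha})(\hat x-x)}{(\bar m-\hat m)(\hat x\hat s^{-\alpha}-xs^{-\alpha})}\\
&=\frac{\sinh\frac{\Omega-A}2\,\sinh\frac B2}{\sinh\frac{\Omega+B}2\,\sinh\frac A2}
<\frac{(\Omega-A)B}{(\Omega+B)A}.
\end{align*}
The last step uses that $\sinh(t)/t$ is strictly increasing for $t>0$. By~\eqref{eq:ABO}, the Cauchy--Schwarz inequality and~\eqref{eq:identity},
\begin{align*}
A\big(\sigma\Omega+(1+\sigma)B\big)
&\ge\Big(B+\frac\Omega\alpha\Big)\big(\sigma\Omega+(1+\sigma)B\big)\\
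&\ge\Omega B\Big(\sqrt\sigma+\sqrt{\tfrac{1+\sigma}\alpha}\Big)^2=\Omega B .
\end{align*}
This rearranges to $(\Omega-A)B\le\sigma(\Omega+B)A$, which proves~\eqref{eq:key}.

\subsubsection{Summing over users}
We first show that $\hat\lambda>\lambda$. Suppose not. If $\hat x_i>x_i$, which holds for at least one $i$, then $\hat m_i\le m_i$ and so $\hat x_i/\hat m_i>x_i/m_i$.

If $\hat x_i\le x_i$, then $\hat\mu_i\ge\mu_i$. For $\Delta>0$ this follows from~\eqref{eq:mono}. For $\Delta=0$, the inequality $\hat x_i<x_i$ would give $\hat s_i<s_i$ and $\hat m_i\ge m_i$, hence $\hat\lambda>\lambda$. So in that case $\hat x_i=x_i$ and $\hat\mu_i=\mu_i$. Consequently $\hat x_i/\hat m_i=\hat\mu_i/\hat\lambda\ge x_i/m_i$. Summing and using~\eqref{eq:foc} gives $1/\hat c>1/c$, contrary to~\eqref{eq:price}.

Thus $\hat\lambda>\lambda$, and~\eqref{eq:key} holds for the users with $\hat x_i>x_i$. For the other users the left side of~\eqref{eq:mono} is nonpositive, so it is at most $\sigma$ times itself. Hence they satisfy~\eqref{eq:key} with a weak inequality. Summing and using~\eqref{eq:price},
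\begin{align*}
(\hat\lambda-\lambda)(\hat y-y)&<\sigma\Delta\,(\hat\lambda/\hat c-\lambda/c)\\
&\le\sigma\Delta\,(\hat\lambda-\lambda)/\hat c\le\sigma(\hat\lambda-\lambda)(\hat Y-Y).
\end{align*}
Dividing by $\hat\lambda-\lambda$ gives the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:slope} when $\alpha\in\{0,\infty\}$}
\subsubsection{Social welfare}
Setting to zero the components with negative surplus lowers the price and raises total surplus. So $\x$ maximizes $\sum_iU_i(x_i)-|\x|\,p(z+|\x|)$ over all $\x\ge0$, and similarly for $\hat\x$. Choose $i$ with $\hat x_i>x_i$. Optimality and concavity give
\[
\hat q+\hat c\hat y\le D^-U_i(\hat x_i)\le D^+U_i(x_i)\le q+cy .
\]
This contradicts~\eqref{eq:price} and $\hat y>y$, as required.

\subsubsection{Max-min fairness}
Suppose that $\hat y-y\ge\hat Y-Y$, that is, $\hat z\le z$. Let $v,\hat v>0$ be the two payoffs. Then $\hat v\ge v$, strictly if $\hat z<z$. If $\hat z=z$, then $\Delta>0$.

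Lowering $x_i$ lowers the price and raises all other surpluses. Optimality therefore forces $s_i=v$ and $D^-U_i(x_i)>q$ for every $i$, and the same holds with hats. In particular $U_i(\xi)-q\xi$ increases on $[0,x_i]$. If $\hat x_i\le x_i$, we would get $\hat v\le v-\Delta\hat x_i$, which the previous paragraph excludes. So $\hat x_i>x_i$ for all $i$, and
\[
m_i:=D^+U_i(x_i)-q\ \ge\ \hat m_i:=D^-U_i(\hat x_i)-\hat q>0 .
\]
Moving $\x$ in the direction $(x_i/m_i)_i$ changes each $s_i$ at the rate $x_i(1-c\sum_kx_k/m_k)$. These rates cannot all be positive, so $\sum_kx_k/m_k\ge1/c$. Moving $\hat\x$ in the direction $-(\hat x_i/\hat m_i)_i$ similarly gives $\sum_k\hat x_k/\hat m_k\le1/\hat c$. The second sum is strictly larger than the first, which contradicts $c\le\hat c$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}a)}
We build an aggregator whose best response jumps upward across a price $q_1$, and then add rivals that push the market toward $q_1$. Write $\alpha=\alpha_1$. For $v>W_0$, let $h(v,q)$ be the least total of an allocation that is admissible at $q$ and has welfare at least $v$. It is $\infty$ if there is no such allocation, and it is nondecreasing in both arguments.

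\begin{lemma}\label{lem:exchange}
Consider any aggregator with $0<\alpha<\infty$. If $q<\hat q$, $W_0<v<\hat v$ and $h(\hat v,\hat q)<\infty$, then
\[
h(\hat v,q)+h(v,\hat q)<h(v,q)+h(\hat v,\hat q).
\]
\end{lemma}
\begin{IEEEproof}
Let $\x$ and $\hat\x$ attain $h(v,q)$ and $h(\hat v,\hat q)$, with surpluses $\s$ and $\hat\s$. Scaling an allocation down preserves admissibility, so their welfares are exactly $v$ and $\hat v$. The set $\mathcal I=\{i:\hat s_i>s_i\}$ is nonempty. Put $\Delta=\hat q-q$.

We define allocations $\bxi$ and $\hat\bxi$. For $i\notin\mathcal I$, let $\xi_i=x_i$ and $\hat\xi_i=\hat x_i$. For $i\in\mathcal I$ with $\hat x_i\le x_i$, let $\xi_i=\hat\xi_i=\hat x_i$. For the remaining $i$, the function $G(\xi)=U_i(\xi)-q\xi$ satisfies $G(x_i)<\hat s_i\le G(\hat x_i)$. Choose $\xi_i\in(x_i,\hat x_i]$ with $G(\xi_i)=\hat s_i$, and let $\hat\xi_i=x_i+\hat x_i-\xi_i$. By concavity,
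\[
G(\hat\xi_i)\ge G(x_i)+G(\hat x_i)-G(\xi_i)=s_i+\Delta\hat x_i>s_i+\Delta\hat\xi_i .
\]
So for every $i\in\mathcal I$, the amount $\xi_i$ gives surplus at least $\hat s_i$ at $q$, and $\hat\xi_i$ gives surplus above $s_i$ at $\hat q$. Also $|\bxi|+|\hat\bxi|\le|\x|+|\hat\x|$.

Let $E=\sum_{i\in\mathcal I}(\phi(\hat s_i)-\phi(s_i))\ge\hat v-v$. Then $W(\bxi,q)\ge v+E$ and $W(\hat\bxi,\hat q)>\hat v-E$. Put $\theta=(\hat v-v)/E\in(0,1]$. By concavity, $(1-\theta)\x+\theta\bxi$ has welfare at least $\hat v$ at $q$, and $(1-\theta)\hat\x+\theta\hat\bxi$ has welfare above $v$ at $\hat q$. Their totals add up to at most $|\x|+|\hat\x|$. Scaling the second one down slightly makes the inequality strict.
\end{IEEEproof}

\subsubsection{The first aggregator}
Since $\psi$ is not concave, there are $q_0<q_1<q_2$ and an affine function $\ell(q)=\ell_0-Kq$ that lies strictly below $\psi$ at $q_0,q_2$ and strictly above it at $q_1$. As $\psi$ is nonincreasing, $K>0$. Choose $\varepsilon>0$ and amounts $\xi_0,\xi_2\ge0$, with nonnegative surplus at $q_0,q_2$ respectively, such that
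\begin{gather*}
\phi(U(\xi_k)-q_k\xi_k)\ge\ell(q_k)+\varepsilon\quad(k=0,2),\\
\psi(q_1)\le\ell(q_1)-\varepsilon .
\end{gather*}
For $T>\max_k|q_k|$, put
\[
f(q)=\frac{(q+T)(2T-q)}{2T^2}=1+\frac q{2T}-\frac{q^2}{2T^2}
\]
and $g(q)=2TK[\phi(f(q))-\phi(1)]$. Since $\phi'(1)=1$, we have $g(q_k)\to Kq_k$ as $T\to\infty$. Fix $T$ such that $|g(q_k)-Kq_k|<\varepsilon$ for $k=0,1,2$.

Let $L$ be large. Aggregator~1 serves $n$ copies of $U$ and $n'$ copies of $Q(x)=2Tx-x^2/L^2$. The positive integers $n,n'$ depend on $L$, and we choose them so that $\nu=n'/n$ satisfies
\[
\nu\,(2T^2L)^{1-\alpha}\to2TK\quad\text{as }L\to\infty .
\]
Since $\alpha>0$, this gives $\nu L\to\infty$. Set $c=1/(n'L)$ and $y(q)=(q+T)/c$.

Let $q\in\{q_0,q_1,q_2\}$. Give each $U$-user a fixed amount $\xi$, and split the rest of $y(q)$ equally. Each $Q$-user receives $L(q+T)-\xi/\nu=L(q+T+o(1))$ and has surplus $2T^2L(f(q)+o(1))$ at price $q$. Because $\phi(Cf)-\phi(C)=C^{1-\alpha}(\phi(f)-\phi(1))$, the $Q$-users together contribute
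\begin{equation}\label{eq:Qusers}
n'\phi(2T^2L)+n\,(g(q)+o(1))
\end{equation}
to the welfare. Put $\bar v=n'\phi(2T^2L)+n\ell_0$. Taking $\xi=\xi_k$ shows that for large $L$ and $k=0,2$, some admissible allocation of $y(q_k)$ has welfare above $\bar v$ at $q_k$.

Now consider any allocation admissible at $q_1$ with total at most $y(q_1)$. Its $U$-users contribute at most $n\psi(q_1)$. For large $L$, $Q(x)-q_1x$ increases on $[0,L(q_1+T)]$. So by Jensen's inequality its $Q$-users contribute at most~\eqref{eq:Qusers} with $\xi=0$. Its welfare is therefore below $\bar v$ for large $L$, and in particular $\bar v>W_0$.

Fix such an $L$ and define $Z(v,q)=q-c\,h(v,q)$. We have shown that
\begin{equation}\label{eq:dip}
Z(\bar v,q_1)<-T\le\min\{Z(\bar v,q_0),Z(\bar v,q_2)\}.
\end{equation}
Under the hypotheses of Lemma~\ref{lem:exchange},
\begin{equation}\label{eq:dd}
Z(\hat v,\hat q)-Z(\hat v,q)<Z(v,\hat q)-Z(v,q).
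\end{equation}

\subsubsection{Its best responses}
Let $\zeta\in\R$ be the price when aggregator~1 buys nothing, so that buying $y$ leads to the price $\zeta+cy$. Suppose $\zeta\le q_1$. Then the aggregator is active, because $q_2<\bar b$ by~\eqref{eq:active}. Let $v(\zeta)$ be its optimal payoff, which is strictly decreasing in $\zeta$. Let $P(\zeta)$ be the nonempty set of prices produced by its best responses.

Every $q\in P(\zeta)$ maximizes $Z(v(\zeta),\cdot)$. Indeed, $Z(v(\zeta),q)\ge\zeta$ for such $q$. If $Z(v(\zeta),u)>\zeta$ for some $u$, then buying $h(v(\zeta),u)$ would produce a price below $u$, and hence a payoff above $v(\zeta)$. We now establish three facts.

First, $q_1\notin P(\zeta)$. Suppose otherwise and write $v=v(\zeta)$, so that $h(v,q_1)<\infty$. If $v\ge\bar v$, then~\eqref{eq:dip} and~\eqref{eq:dd} give $Z(v,q_1)<Z(v,q_0)$. If $v<\bar v$, they give $Z(v,q_1)<Z(v,q_2)$. Both contradict maximality.

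Second, if $\zeta<\zeta'\le q_1$, $q\in P(\zeta)$ and $q'\in P(\zeta')$, then $q\le q'$. Otherwise~\eqref{eq:dd} would give
\begin{align*}
0&\le Z(v(\zeta),q)-Z(v(\zeta),q')\\
&<Z(v(\zeta'),q)-Z(v(\zeta'),q')\le0 .
\end{align*}

Third, $P(\zeta)\subset(-\infty,q_1)$ when $\zeta$ is sufficiently negative. At a best response with price $q$, each user with $x_i>0$ has $D^-U_i(x_i)\ge q+cx_i$. If not, lowering $x_i$ would help that user and hurt no one. For $q\ge q_1$ this bounds every $x_i$ independently of $\zeta$, so $\zeta=q-c|\x|$ is bounded below.

These facts give a threshold $\zeta^*\in(-\infty,q_1]$. Every best response produces a price below $q_1$ if $\zeta<\zeta^*$ and a price above $q_1$ if $\zeta>\zeta^*$, and none produces $q_1$. For $\zeta>q_1$ this holds for every purchase, so tie-breaking plays no role.

\subsubsection{The rivals}
Give each other aggregator one user with utility $(q_1+3c\rho)x-cx^2$, and set $p_0=\zeta^*-c(M-1)\rho$. Take $\rho>0$ so large that $q_1+3c\rho>0$ and $p_0\le-T$. Then $p(z)=-T$ for some $z\ge0$, and the first step shows that $J_1(\cdot,z)$ is not quasiconcave.

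Suppose a feasible profile with price $q$ satisfies~\eqref{eq:nash}. Whatever its fairness parameter, each rival maximizes the surplus of its only user. It therefore buys $(\rho+(q_1-q)/(3c))_+$. If $q>q_1$, each rival buys less than $\rho$, so $\zeta<\zeta^*$ and $q<q_1$. If $q<q_1$, each buys more than $\rho$, so $\zeta>\zeta^*$ and $q>q_1$. The case $q=q_1$ was excluded above. No such profile exists. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}b)}
Let $p(Y)=Y$. For an aggregator with $\alpha\in(1,\infty]$, put $\beta=1/\alpha\in[0,1)$.

\subsubsection{A sufficient condition for a best response}
Assume that the users are quadratic or that $\alpha=\infty$. Let $\x>0$ and $q=z+|\x|$. Suppose there are $m_i>0$ with $q+m_i\in\partial U_i(x_i)$, so that $s_i\ge m_ix_i>0$, and suppose that
\begin{equation}\label{eq:suff}
s_i/m_i^\beta\text{ does not depend on }i,\qquad\sum_ix_i/m_i=1 .
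\end{equation}
We claim that $|\x|\in\BR(z)$, with $\x$ an optimal allocation. Let $\bxi$ be another allocation and put $d=|\bxi|-|\x|$, so that its price is $q+d$.

For $\alpha<\infty$, the number $\lambda=m_is_i^{-\alpha}$ is common to all users, and $\mu_i=x_is_i^{-\alpha}$ satisfies $\sum_i\mu_i=\lambda$. The derivation of~\eqref{eq:tangent} used only regularity and $q+m_i\in\partial U_i(x_i)$ with $x_i,m_i>0$. Summing it over users bounds the gain from $\bxi$ by $\lambda d-\lambda d=0$.

For $\alpha=\infty$, all $s_i$ are equal, and the gain of user $i$ is at most $m_i(\xi_i-x_i)-d\xi_i$. If all gains were positive, then $m_i>d$ and
\[
\xi_i-x_i>\frac{x_id}{m_i-d}\ge\frac{x_id}{m_i}
\]
for all $i$. Summing would give $d>d$. This proves the claim.

\subsubsection{A family of markets}
Give each aggregator with $\alpha>1$ two users, described by parameters $r_1,r_2,\kappa_1,\kappa_2>0$ with $r_1+r_2=1$. Set
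\[
m_i=\big[r_i(1+\kappa_i/2)\big]^{-\frac1{2-\beta}},\quad x_i=r_im_i,\quad a_i=\frac{\kappa_i}{2r_i}.
\]
Give each aggregator with $\alpha\in\{0,1\}$ one user, with $x_i=m_i=1$ and a parameter $a_i>0$. Let $q^*$ be the sum of all $x_i$ in the market. Give each user the utility $b_ix-a_ix^2$, where $b_i=q^*+m_i+2a_ix_i$.

At price $q^*$, the members of a two-user aggregator have $s_i=x_im_i(1+\kappa_i/2)=m_i^\beta$, so~\eqref{eq:suff} holds. For a single user,~\eqref{eq:suff} reduces to $x_i=m_i$, which is the first-order condition of a concave problem and is again sufficient. So every market in the family has an equilibrium with price $q^*$.

\subsubsection{Response to the price}
Fix the utilities and regard~\eqref{eq:suff}, with $m_i=b_i-2a_ix_i-q$, as a system for $\x$ with parameter $q$. A dot denotes $d/dq$ at $q^*$. For a single user, $\dot y=-1/(1+2a_i)$, which tends to $0=\sigma(\alpha)$ as $a_i\to\infty$.

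For two users, write $\dot x_i=r_iu_i$. Then $\dot m_i=-(\kappa_iu_i+1)$ and $\dot s_i=x_i(u_i-1)$. The derivative of $\log(x_i/m_i)$ is
\[
w_i=\frac{(1+\kappa_i)u_i+1}{m_i},
\]
and the derivative of $\log(s_i/m_i^\beta)$ is
\begin{align*}
e_i&=\frac1{m_i}\Big[\frac{2(u_i-1)}{2+\kappa_i}+\beta(\kappa_iu_i+1)\Big]\\
&=\frac1{1+\kappa_i}\Big[\Big(\frac2{2+\kappa_i}+\beta\kappa_i\Big)w_i-\frac{2-\beta}{m_i}\Big].
\end{align*}
The linearized system is
\begin{equation}\label{eq:linear}
e_1=e_2,\qquad r_1w_1+r_2w_2=0 .
\end{equation}
It is nonsingular, since the coefficient of $w_i$ in $e_i$ is positive. If the two users are identical, then $w_1=w_2=0$ and $\dot y<0$.

Now fix $r_1=\theta$ and let $\kappa_1\to0$ and $\kappa_2\to\infty$. Then $m_1$ has a positive limit and $m_2\to0$. Also $\kappa_2m_2\to\infty$, because $\beta<1$. So~\eqref{eq:linear} converges to the nonsingular system
\[
w_1-\frac{2-\beta}{m_1}=\beta w_2,\qquad\theta w_1+(1-\theta)w_2=0 .
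\]
With $\delta=1-\beta$, it gives $u_1\to m_1w_1-1=(\delta-\theta)/(1-\delta\theta)$ and $u_2\to0$. Hence
\[
\dot y\to\theta\,\frac{\delta-\theta}{1-\delta\theta}.
\]
For $\alpha<\infty$, take $\theta=\sqrt{\sigma(\alpha)}$. By~\eqref{eq:identity}, $\delta=2\theta/(1+\theta^2)$, and the limit is $\theta^2=\sigma(\alpha)$. For $\alpha=\infty$ the limit is $\theta$, which can be arbitrarily close to $1$.

Since~\eqref{eq:budget} fails, some market in the family has $\sum_j\dot y_j>1$. A market in which the users within each aggregator are identical has $\sum_j\dot y_j<0$.

\subsubsection{A second equilibrium}
Join the parameters of these two markets by a segment, indexed by $t\in[0,1]$, with the negative sum at $t=0$. By the implicit function theorem and compactness of $[0,1]$, the systems~\eqref{eq:suff} at price $q^*(t)+\varepsilon$ have solutions for all $t$ and all $|\varepsilon|\le\varepsilon_0$, for some $\varepsilon_0>0$. These solutions extend the ones above, are $C^1$ in $(t,\varepsilon)$, and have all $x_i,m_i>0$. Put
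\[
H(t,\varepsilon)=\sum_jy_j(t,\varepsilon)-q^*(t)-\varepsilon .
\]
By the first step, every zero of $H$ gives an equilibrium of market $t$ with positive surpluses. We have $H(t,0)=0$ and $\partial_\varepsilon H(t,0)=\sum_j\dot y_j-1$. So $H(0,\varepsilon)<0<H(1,\varepsilon)$ for a small fixed $\varepsilon>0$, and $H(t,\varepsilon)=0$ for some $t$. That market has equilibria with prices $q^*(t)$ and $q^*(t)+\varepsilon$. \hfill$\blacksquare$

\section{Numerical Examples}\label{sec:examples}
The markets in this section satisfy the assumptions of~\cite{LMZ} and can be checked by hand.

\subsection{A Market without Equilibrium}\label{sec:ex-none}
Let $p(Y)=Y$. Aggregator~1 has $\alpha=1/2$, one user with utility $13x$ and three users with utility $5x$. Aggregator~2 has one user with utility $6x$, so its best response to $y$ is $z=(6-y)_+/2\le3$. For $q=y+z\le13$, the Cauchy--Schwarz inequality gives
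\begin{align*}
\tfrac14J_1(y,z)^2&=y\,[(13-q)+3(5-q)_+]\\
&=\max\{y(13-q),\,4y(7-q)\}.
\end{align*}
At $z=1$ this equals $36$, $32$ and $36$ for $y=3$, $4$ and $6$. So $J_1(\cdot,1)$ is not quasiconcave.

The two branches have maxima $(13-z)^2/4$ and $(7-z)^2$. The best response is therefore $y=(7-z)/2$ for $z<1$ and $y=(13-z)/2$ for $1<z\le3$, with both optimal at $z=1$. The first choice has $y\le7/2$, to which aggregator~2 replies with $z\ge5/4$. The second has $y\ge5$, to which it replies with $z\le1/2$. Neither is consistent, so there is no equilibrium.

\subsection{Markets with Several Equilibria}
Let $p(Y)=Y$, and let two max-min aggregators each serve users with utilities $22x$ and $62\min\{x,1\}$. At price $12$, the allocation $(5,1)$ gives both users surplus $50$ and satisfies~\eqref{eq:suff} with $(m_1,m_2)=(10,2)$. At price $14$, the allocation $(6,1)$ gives both surplus $48$ and satisfies~\eqref{eq:suff} with $(m_1,m_2)=(8,4)$. So $(6,6)$ and $(7,7)$ are both equilibria. In the second, more energy is bought and every user is worse off.

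Differentiability of the price cannot be dropped from Theorem~\ref{thm:main}b). Take $p(Y)=\max\{Y,3Y-2\}$ and two aggregators with $\alpha=0$, each serving one user with utility $2x$. At $Y=1$, the concave surplus of aggregator $j$ has left derivative $1-y_j$ and right derivative $1-3y_j$. Every profile $(y,1-y)$ with $1/3\le y\le2/3$ is an equilibrium.

\subsection{Impact of the Number of Aggregators}
Table~\ref{tab} lists the largest common $\alpha$ for which Corollary~\ref{cor} guarantees uniqueness. It decreases to $1$ as $M$ grows. For example, $\alpha=2$ guarantees uniqueness with $13$ aggregators but not with $14$. For quadratic utilities and linear prices, social welfare and proportional fairness are thus the only $\alpha$-fair rules that guarantee exactly one equilibrium for every number of aggregators.

\begin{table}[ht]
\centering
\caption{The threshold $(M+1)/(\sqrt M-1)^2$}\label{tab}
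\begin{tabular}{c|ccccc}
$M$&$2$&$3$&$4$&$9$&$100$\\\hline
Threshold&$9+6\sqrt2$&$4+2\sqrt3$&$5$&$5/2$&$101/81$
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}
Concave utilities and an increasing price guarantee neither existence nor uniqueness of equilibrium in the fair aggregator game. Under Assumption~\ref{ass}, the game is quasiconcave and has an equilibrium. If the price is also convex and differentiable, and inactive aggregators buy nothing, the equilibrium is unique whenever $\sum_j\sigma(\alpha_j)\le1$. For quadratic utilities and linear prices, we have determined exactly which fairness parameters guarantee each property.

Three questions remain open. The first is to find the exact condition on users when the price function is fixed in advance. The second is whether best-response dynamics converge under~\eqref{eq:budget}. The third is whether a similar threshold exists in networks, where purchases and prices are vectors.

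\end{document}
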